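# Pooling extreme value indices with unlabelled second-order parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ independent units, each with $T$ i.i.d. observations, that share a positive extreme value index (EVI) but approach their Pareto limits at finitely many different speeds $\beta=-\rho$. We ask how well the EVI can be estimated when it is not known which unit has which speed. We assume a von Mises-type second-order bound, $(\log T)^3\le N\le T^{2\beta_{\min}}$, and no near-tie at the median speed. Under these conditions we determine the minimax rate up to constants, allowing the share of any speed to vanish. For fixed positive shares, and with $a(\beta)=\beta/(2\beta+1)$, the rate is
$$\min\big\{(NT)^{-a(\beta_{\min})},\ (T\log N)^{-a(\beta_{\rm med})}\big\},$$
against $(NT)^{-a(\beta_{\max})}$ when the units are labelled. The average of the Hill estimates attains the first term, and the phase of their empirical characteristic function attains the second. When the speeds and shares are also unknown, a data-driven estimator attains the same bound with $\sqrt N/\log T$ in place of $N$ in the first term. The square root cannot be improved in general.

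***Keywords*:** extreme value index, group Hill estimator, large panels, minimax rate, threshold selection

## 1 Introduction

Only the largest observations of a sample are informative about its extreme value index (EVI), so it is attractive to pool samples that share one. Chen et al. (2022) and Daouia et al. (2021) study averages of Hill (1975) estimates for this purpose. Wang et al. (2025) and Chen et al. (2025) show how to find the groups to be pooled in a large panel. Units with the same EVI need not have the same distribution, and the group Hill estimator of Wang et al. (2025) allows each unit its own second-order parameter $\rho_i$ and its own threshold. Their simulated groups mix Burr and Student's t units, and they leave a data-driven choice of individual thresholds to future research.

In this paper, we ask whether such heterogeneity can be exploited in estimating the group EVI. A statistician who knew which units were closest to Pareto would take many order statistics from those and few from the others. How much of this gain survives when the units carry no labels?

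We determine the minimax rate for independent units with finitely many second-order parameters, under the growth and median conditions stated in the abstract. With fixed shares, only two options remain. One can pool all $N$ units at the exponent of the *worst* unit. Alternatively, one can have the exponent of the *median* unit, but then the panel is worth only $\log N$ units. No choice of thresholds or weights, and no other estimator, does uniformly better. Our general formula also covers vanishing shares and tells us exactly when a minority of poor units is harmless. If the second-order parameters themselves are unknown, there can be a further polynomial loss, with $\sqrt N$ replacing $N$.

Our estimator is inspired by work on the null distribution in multiple testing. At a fixed threshold, the Hill estimates of poor units resemble observations with shifted means. Jin and Cai (2007) and Cai and Jin (2010) treat such contamination through the empirical characteristic function. Kotekal and Gao (2024) obtain the sharp rate for Gaussian data with arbitrary shifts, and the effective sample size $M(p)$ in (2.4) is theirs. We also use moment-matching priors (Lepski et al., 1999) and the intersection-of-intervals form of Lepski's method (Lepskii, 1991; Goldenshluger and Nemirovski, 1997).

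The tail problem differs from the Gaussian one in two ways. The statistician sees all thresholds at once, and the shifts must die out in the tail at a speed that depends on the unit. A lower bound must therefore hide a change of the EVI at every threshold simultaneously, using shifts whose permitted size keeps changing. Constructing such priors without losing a logarithm is our main technical step.

For a single sample, the rate $T^{-a(\beta)}$ is due to Hall and Welsh (1984); see also Drees (2001). Not knowing $\beta$ then costs only a power of $\log\log T$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015). Closest to our question, Daouia et al. (2021) derive mean-squared-error optimal weights for a fixed number of samples with different distributions. They note that, with proportional thresholds, only the worst second-order parameter contributes to the asymptotic bias. Their results are pointwise and concern weighted averages, whereas ours are uniform and cover all estimators. The cost of not knowing the quality of data sources has also been studied in multitask and transfer learning (Hanneke and Kpotufe, 2022; Chakraborty and Maity, 2026). We know of no earlier minimax result for an EVI pooled across unequal, unlabelled second-order parameters.

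Section 2 presents the estimators and the theory. Section 3 works through an example, and Section 4 concludes. Appendix A proves the main results and Appendix B the lemmas.

## 2 The pooling framework and asymptotic theory

We study one group of $N$ units and let $T\to\infty$. Fix $K>0$, $s_0>1$ and $\Gamma=[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+$. For a continuous distribution function $F$, let $U(s)=F^{-1}(1-1/s)$. We write $F\in\mathcal F(\gamma,\beta)$ if $U$ is positive and locally absolutely continuous on $[s_0,\infty)$ and
$$\left|\frac{sU'(s)}{U(s)}-\gamma\right|\le Ks^{-\beta}\qquad\text{for almost all }s\ge s_0.\tag{2.1}$$
Thus $\beta$ plays the role of $-\rho$, and the classes shrink as $\beta$ increases.

**Assumption 1** (Independent data). *The variables $Z_{i,t}$, $i\le N$, $t\le T$, are independent, and $Z_{i,t}$ has distribution function $F_i$.*

Fix $0<\beta_1<\dots<\beta_J$. Let $n_1,\dots,n_J$ be positive integers with sum $N$, which may depend on $T$. Put
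$$a_j=a(\beta_j)=\frac{\beta_j}{2\beta_j+1},\qquad \Pi_j=\frac{n_1+\dots+n_j}{N},\qquad\Pi_0=0.$$

**Assumption 2** (Second-order types). *There are a $\gamma\in\Gamma$ and a labelling of the units, with $n_j$ units of type $j$, such that $F_i\in\mathcal F(\gamma,\beta_j)$ whenever unit $i$ has type $j$.*

Let $\mathcal P$ be the set of panels satisfying Assumptions 1 and 2. The labelling is not observed.

**Assumption 3** (Median type). *There are a fixed $q$ and a fixed $\tau\in(0,1/2)$ such that either $\Pi_{q-1}\le\frac12-\tau$ and $\Pi_q\ge\frac12+\tau$, or $q=1$ and $\Pi_1\ge\frac12$.*

**Assumption 4** (Panel size). $(\log T)^3\le N\le T^{2\beta_1}$.

The upper limit says that $T(NT)^{-1/(2\beta_1+1)}$, the rate-optimal threshold for averaging $N$ units of type 1, is at least one.

### 2.1 Pooling Hill estimates

We build the estimators in three steps. Any statistic that is undefined is set to zero.

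**Step 1 (Averaging).** Let $Z_{i,(1)}\le\dots\le Z_{i,(T)}$ be the order statistics of unit $i$. The individual and group Hill estimators are
$$H_i(k)=\frac1k\sum_{t=0}^{k-1}\log\frac{Z_{i,(T-t)}}{Z_{i,(T-k)}},\qquad \bar H(k)=\frac1N\sum_{i=1}^NH_i(k).$$

**Step 2 (Reading the phase).** For Pareto data, $H_i(k)$ has characteristic function $(1-\mathrm iv\gamma/k)^{-k}$, whose argument is $k\arctan(v\gamma/k)$. Let $\hat\psi_k(v)=N^{-1}\sum_ie^{\mathrm ivH_i(k)}$. If $\hat\psi_k$ has no zero on $[0,\omega]$, let $\hat\Phi_k$ be its continuous argument with $\hat\Phi_k(0)=0$, and define
$$\hat\gamma(k,\omega)=\frac k\omega\tan\frac{\hat\Phi_k(\omega)}k.\tag{2.2}$$
As $\omega\downarrow0$, this tends to $\bar H(k)$. A higher frequency limits the influence of a biased minority but amplifies the noise.

**Step 3 (Choosing between the two).** This step is needed only when the $\beta_j$ and $n_j$ are unknown. Let $\mathcal W$ be the set of integer powers of 2 in $[(NT)^{-1},(\log T)^{-2}]$. For a target accuracy $w\in\mathcal W$, put
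$$k'_w=\left\lceil\frac{\log T}{w^2\sqrt N}\right\rceil,\qquad k_w=\left\lceil\frac{16\gamma_+^2}{w^2\log N}\right\rceil.$$
Split each series into two disjoint parts of length $\lfloor T/2\rfloor$, and let $H'_i,H''_i$ be their Hill estimates at threshold $k'_w$. Define
$$\hat C_w=\frac1N\sum_i(H'_i-\bar H')(H''_i-\bar H''),\qquad
\hat\gamma_w=\begin{cases}\bar H',&\hat C_w\le w^2/16,\\ \hat\gamma(k_w,2/w),&\text{otherwise.}\end{cases}\tag{2.3}$$
The covariance $\hat C_w$ checks whether the units have similar biases. Take the smallest $w\in\mathcal W$ for which the intervals $[\hat\gamma_v-v,\hat\gamma_v+v]$, $v\in\mathcal W$, $v\ge w$, have a common point. The estimator $\hat\gamma^{\rm ad}$ is the midpoint of their intersection. Its only input besides the data is $\gamma_+$.

### 2.2 Asymptotic theory

We call $r$ the *minimax rate* of a model if some estimator has error $O_P(r)$ uniformly over the model and, for some $c>0$,
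$$\liminf_{T\to\infty}\ \inf_{\hat\gamma}\ \sup_P\ P(|\hat\gamma-\gamma|\ge cr)\ge\tfrac14 .$$
The benchmark follows from the classical two-point argument.

**Proposition 1** (Known labels). *Under Assumptions 1, 2 and 4, the minimax rate when the labelling is known is $\min_j(n_jT)^{-a_j}$.*

The next lemma describes the phase estimator. Write $\mathcal B_j(k)=\sum_{l\ge j}(n_l/N)(k/T)^{\beta_l}$ for the bias contributed by types $j$ and above.

**Lemma 1.** *Suppose Assumptions 1–4 hold, and fix $j\le q$ and $\kappa\in(0,1)$. There is a $c_1>0$ such that the following holds uniformly over $\mathcal P$ and over all $k$ and $\omega>0$ with*
$$(\log T)^2\le k\le T^\kappa,\qquad 4\gamma_+^2\omega^2\le k\log N,\qquad \omega\mathcal B_j(k)\le c_1 .$$
*With probability $1-O(1/T)$, we have $|\hat\gamma(k,\omega)-\gamma|\le2/\omega$. Moreover,*
$$\hat\gamma(k,\omega)-\gamma=O_P\left(\mathcal B_j(k)+\frac{\Pi_{j-1}+N^{-1/2}e^{\gamma_+^2\omega^2/(2k)}}{\omega}\right).$$

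The types below $j$ enter the bound only through their share. Treating a share $p$ of the units in this way leaves an effective number of units
$$M(p)=\min\left\{N,\ \frac{\log(e+Np^2)}{p^2}\right\},\qquad M(0)=N,\tag{2.4}$$
which is nonincreasing in $p$. Our main result says that the best choice of $j$ cannot be improved upon.

**Theorem 1** (Minimax rate without labels). *Under Assumptions 1–4, the minimax rate over $\mathcal P$ is*
$$r=\min_{1\le j\le q}R_j,\qquad R_j=\max_{j\le l\le q}\ \Pi_l^{\,1-2a_l}\,\big(TM(\Pi_{j-1})\big)^{-a_l}.\tag{2.5}$$
*Let $j$ attain the minimum, and let $k=\lceil c/(M(\Pi_{j-1})r^2)\rceil$ for a small enough constant $c>0$. If $j=1$, then $\bar H(k)$ attains the rate. If $j\ge2$, then $\hat\gamma(k,\omega)$ attains it with $\omega=\sqrt{k\log(e+N\Pi_{j-1}^2)}/(2\gamma_+)$.*

Exponents above the median do not appear in (2.5). Even exactly Pareto units do not improve the rate while they form a minority. Two special cases follow by substitution.

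**Corollary 1.** *Suppose Assumptions 1–4 hold.*

*(a) If $n_1/N$ is bounded away from zero, then*
$$r\asymp\min\{(NT)^{-a_1},\ (T\log N)^{-a_q}\}.$$

*(b) If $J=2$ and $\eta=n_1/N\le\frac12-\tau$, then*
$$r\asymp(NT)^{-a_2}+\min\{\eta^{1-2a_1}(NT)^{-a_1},\ (TM(\eta))^{-a_2}\}.$$
*In particular, the known-label rate $(NT)^{-a_2}$ is attainable if and only if*
$$\min\left\{n_1/\sqrt N,\ \ \eta\,(NT)^{(\beta_2-\beta_1)/(2\beta_2+1)}\right\}=O(1).$$

The estimators in Theorem 1 use the $\beta_j$ and $n_j$. The next result dispenses with them.

**Theorem 2** (Data-driven estimation). *Under Assumptions 1–4, uniformly over $\mathcal P$,*
$$\hat\gamma^{\rm ad}-\gamma=O_P\left(\min\left\{\big(T\sqrt N/\log T\big)^{-a_1},\ (T\log N)^{-a_q}\right\}\right).$$

The median term is attained without loss, but the pooled term has $\sqrt N$ in place of $N$. The reason is that a small bias shared by all units and a larger bias carried by a minority can have the same mean. They then differ only from the second moment onwards, and this limits every estimator.

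**Theorem 3** (Cost of adaptation). *Fix $\beta_1<\beta<\beta_2$ and $\eta\in(0,1/2)$, and suppose Assumptions 1 and 4 hold. Let $\mathcal P$ be the two-type model with exponents $\beta_1,\beta_2$ and $n_1=\lfloor\eta N\rfloor$. Let $\mathcal H$ consist of the panels with $F_1=\dots=F_N\in\mathcal F(\gamma,\beta)$, $\gamma\in\Gamma$. Put*
$$r_\circ=\min\{(T\sqrt N)^{-a(\beta)},\ (NT)^{-a_1}\}.$$
*There is a $c>0$ such that, for all large $T$, every estimator satisfies*
$$\sup_{\mathcal H}P(|\hat\gamma-\gamma|\ge cr_\circ)+\sup_{\mathcal P}P(|\hat\gamma-\gamma|\ge cr_\circ)\ge\tfrac12 .$$

For example, take $(\beta_1,\beta,\beta_2)=(\frac14,\frac12,2)$ and $N=\lfloor\sqrt T\rfloor$. The minimax rate on $\mathcal P$ is $(T\log T)^{-2/5}$, and the group Hill estimator attains $T^{-3/8}$ on $\mathcal H$. By Theorem 3, an estimator that is rate optimal on $\mathcal P$ cannot beat $r_\circ\asymp T^{-5/16}$ on $\mathcal H$. The estimator $\hat\gamma^{\rm ad}$ is rate optimal on $\mathcal P$ and attains $T^{-5/16}(\log T)^{1/4}$ on $\mathcal H$.

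**Remark 1** (Unknown groups). Suppose a panel consists of a known, fixed number $G$ of groups with fixed distinct EVIs, each satisfying our assumptions. Representation (B.1) and a union bound show that the estimates $H_i(\lfloor\sqrt T\rfloor)$ are consistent uniformly in $i$. Cutting the ordered estimates at their $G-1$ largest gaps therefore recovers the groups with probability tending to one. The upper bounds then apply to each group, while the lower bounds hold even if the groups are given.

**Remark 2** (Exact second-order condition). The laws in our lower bounds are exactly Pareto far enough out. Setting $sU'(s)/U(s)=\gamma+Ks^{-\beta_j}$ beyond a sufficiently high quantile changes the law of the data arbitrarily little. The lower bounds therefore persist if each unit of type $j$ must also be second-order regularly varying with $\rho=-\beta_j$.

## 3 An example with Burr and Student's t units

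The simulation design of Wang et al. (2025) mixes Burr units, for which $\beta=1$, with Student's t units, for which $\beta=2\gamma$. At $\gamma=0.2$ this gives $\beta_1=2/5$ and $\beta_2=1$. Table 1 evaluates our rates for these exponents.

**Table 1:** Minimax rates for $(\beta_1,\beta_2)=(2/5,1)$ and $N\asymp T^{1/4}$.

| Units of type 1 | Labels known | Labels unknown | Attained without labels by |
|---|---|---|---|
| $N/2$ | $T^{-5/12}$ | $T^{-5/18}$ | average |
| $0.4N$ | $T^{-5/12}$ | $T^{-1/3}(\log T)^{-1/3}$ | phase |
| $N^{3/4}$ | $T^{-5/12}$ | $T^{-3/8}(\log T)^{-1/3}$ | phase |
| $N^{1/2}$ | $T^{-5/12}$ | $T^{-5/12}$ | phase |

The first row has the equal shares of the original design. There the group Hill estimator with one common threshold is already rate optimal, and data-driven individual thresholds cannot improve its worst-case rate. In the second row, the whole panel improves on a single known unit of type 2 only by a logarithmic factor.

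These are worst-case statements over the classes (2.1). A method that assumes more, such as an exact power form for the bias, may do better on the particular Burr and Student laws.

## 4 Conclusion

We determined how much is lost by not knowing which members of an EVI group are close to Pareto. Under our assumptions and with fixed shares, a labelled panel is governed by its best units. An unlabelled one is governed either by its worst units or, with $\log N$ in place of $N$, by its median unit. Not knowing the second-order parameters can cost a further power of $N$.

We have not treated dependent units, panels with $N>T^{2\beta_1}$, or ties at the median beyond the case in Assumption 3. It would also be interesting to assume that all biases have a known sign, since this changes the answer in the Gaussian shift model (Carpentier et al., 2021).

## A Proofs of main results

Throughout, $T$ is large. Constants $C$ and those in $\lesssim$ depend only on the fixed parameters of the model, and not on the adjustable constants $c$ and $C_*$. In the upper bounds, we use the modified laws of Lemma B.1.

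The lower bounds share the following preliminaries. Raising positive data to a fixed power rescales $\Gamma$ and $K$, so we may assume that 1 is interior to $\Gamma$. We describe a law by the hazard rate $\lambda$ of $\log Z$ on $[0,\infty)$, with $\Lambda(x)=\int_0^x\lambda$. Then $sU'(s)/U(s)=1/\lambda(x)$ at $s=e^{\Lambda(x)}$.

We always have $\varepsilon=O(T^{-a_1})$ and $z=O(\log T)$ below, so $\varepsilon z\le1$. Let $\alpha\in\{1,1+\varepsilon\}$, and suppose that
$$\lambda=\alpha\ \text{ on }[z,\infty),\qquad|\lambda(x)-\alpha|\le c_0e^{-\beta x}\ \text{ for }x\ge0.\tag{A.1}$$
For a small constant $c_0$, this gives $|\Lambda(x)-x|\le2$ on $[0,z]$. Hence $|1/\lambda(x)-1/\alpha|\le2c_0e^{2\beta}e^{-\beta\Lambda(x)}$ for all $x$, and the law belongs to $\mathcal F(1/\alpha,\beta)$.

We compare two priors, indexed by $\vartheta\in\{0,1\}$, under which $\gamma=1/(1+\vartheta\varepsilon)$. Let $P^\vartheta$ be the resulting laws of the data. By Pinsker's inequality, every estimator satisfies
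$$\sum_{\vartheta=0}^1P^\vartheta(|\hat\gamma-\gamma|\ge\varepsilon/4)\ge1-\sqrt{\mathrm{KL}(P^1\|P^0)/2}.\tag{A.2}$$
We also use $\mathrm{KL}(\mathrm{Exp}(1+\varepsilon)\|\mathrm{Exp}(1))\le\varepsilon^2$.

*Proof of Proposition 1.* Average the Hill estimates of the type $j$ units at $k=\lceil T(n_jT)^{-1/(2\beta_j+1)}\rceil$. By Lemma B.1 and Assumption 4, the error is $O_P((n_jT)^{-a_j})$.

Conversely, let $r=\min_j(n_jT)^{-a_j}$ and $\varepsilon=cr$. Give each unit of type $j$ hazard 1 below $\beta_j^{-1}\log(1/r)$ and hazard $1+\vartheta\varepsilon$ above. Then (A.1) holds, and the divergence is at most $\sum_jn_jTr^{1/\beta_j}\varepsilon^2\le Jc^2$. Apply (A.2) with $c$ small. □

*Proof of Theorem 1.* For positive $r,\Pi,M$,
$$r\ge\Pi^{1-2a_l}(TM)^{-a_l}\iff r\ge\Pi\,(TMr^2)^{-\beta_l},\tag{A.3}$$
and the same holds with both inequalities reversed.

**Part I. Upper bound.** Let $r=R_j$, $p=\Pi_{j-1}$, $M=M(p)$ and $c\le1$. Since $r\le(TM)^{-a_j}$, Assumption 4 gives
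$$\frac1{Mr^2}\ge T^{\,1-(2\beta_1+1)/(2\beta_j+1)}\ge1.\tag{A.4}$$
Thus $k\le2/(Mr^2)$, and (A.3) gives $\Pi_l(k/T)^{\beta_l}\lesssim r$ for $j\le l\le q$. As $\Pi_q\ge1/2$, we get $(k/T)^{\beta_q}\lesssim r$. Consequently $k\le T^\kappa$ for a fixed $\kappa<1$, and $\mathcal B_j(k)\lesssim r$.

If $j=1$, Lemma B.1 gives $E|\bar H(k)-\gamma|\lesssim(Nk)^{-1/2}+\mathcal B_1(k)=O(r)$.

If $j\ge2$, then (A.4) shows that $k$ exceeds a positive power of $T$ and that $k\le2c/(Mr^2)$. Put $L=\log(e+Np^2)\le\log N$. Since $L\le M$, we have $\omega\mathcal B_j(k)\lesssim\sqrt{cL/M}\le\sqrt c$, so Lemma 1 applies for small $c$. Finally, $e^{L/8}\lesssim1+p\sqrt N$ yields
$$\frac{p+N^{-1/2}e^{L/8}}\omega\lesssim\frac{p+N^{-1/2}}{\sqrt{kL}}\le\frac2{\sqrt{kM}}=O(r).$$

**Part II. Lower bound: the levels.** Let $\varepsilon=cr$ with a new small constant $c$. We first decide which types will hide the change in $\gamma$ at which levels.

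Put $x_j=\log(TM(\Pi_{j-1})r^2)$, which is nonincreasing in $j$. Since $r\le R_j$, (A.3) gives for each $j\le q$ an $l\in[j,q]$ with $r\le\Pi_le^{-\beta_lx_j}$. Start at $j=1$ and pick such an $l$. If $l<q$, repeat with $j=l+1$, and stop when $l=q$. Of the chosen indices $l<q$, keep those with $x_{l+1}<x_j$, and call them $l_1<\dots<l_B$. Possibly $B=0$. Define
$$z=x_1=\log(NTr^2),\qquad p_b=\Pi_{l_b},\qquad m_0=0,\qquad m_b=\log\frac N{M(p_b)}.$$
Here $z>0$, because $r\ge\frac12(NT)^{-a_q}$. The level $x_j$ changes only at the indices we kept. Therefore $m_0<m_1<\dots<m_B$ and
$$r\le p_b\,e^{-\beta_{l_b}(z-m_{b-1})}\quad(1\le b\le B),\qquad r\le e^{-\beta_q(z-m_B)}.\tag{A.5}$$

For integers $1\le m\le\bar m:=\lceil m_B\rceil$, let $I_m=[z-m,z-m+1)\cap[0,\infty)$, ignoring empty intervals. Put
$$k_m=Te^{m-z}=\frac{e^m}{Nr^2},\qquad g_m=(mk_m)^{-1/2}.$$
For $b\ge1$ we have $m_b>0$, so $Np_b^2=L_be^{m_b}$, where $L_b=\log(e+Np_b^2)\ge\max(1,m_b)$. Hence $r/g_m=p_b\sqrt{m/L_b}\,e^{(m-m_b)/2}$. Also $m/L_b\le e^{(m-m_b)_+}$. Together these give
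$$\frac r{g_m}\,e^{-2(m-m_b)_+}\le p_b\,e^{-|m-m_b|/2}.\tag{A.6}$$

**Part III. Lower bound: matching $m$ moments on $I_m$.** Let $B(m)$ be the largest $b\le B$ with $m_{b-1}<m$. Then $m<m_{B(m)}+1$. For $1\le b\le B(m)$, set
$$d_{m,b}=\lceil m-m_{b-1}\rceil,\qquad h_{m,b}=\sqrt c\;64^{-b}\min\left\{g_m,\ \frac r{p_b}e^{\beta_1(m-m_{b-1})/2}\right\}.$$
We have $d_{m,1}=m$, and $h_{m,b-1}\ge64h_{m,b}$ for $b\ge2$. By (A.6),
$$\frac\varepsilon{h_{m,b}}e^{-2(m-m_b)_+}\lesssim\sqrt c\,p_b\left(e^{-|m-m_b|/2}+e^{-\beta_1(m-m_{b-1})/2}\right).\tag{A.7}$$
Taking $b=B(m)$ shows that $\varepsilon\le h_{m,B(m)}$ for small $c$. At $h=h_{m,B(m)}$, the norm of Lemma B.2 therefore satisfies $\|\delta_\varepsilon-\delta_0\|_h=e^{2\varepsilon/h}-1\le7\varepsilon/h$.

Start with $\sigma=\delta_\varepsilon-\delta_0$. For $b=B(m),\dots,1$ in turn, apply Lemma B.2 to $\sigma$ with $(h,d)=(h_{m,b},d_{m,b})$, call the resulting measure $\nu_{m,b}$, and replace $\sigma$ by $\sigma-\nu_{m,b}$. The measure entering stage $b$ satisfies
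$$h_{m,b}\|\sigma\|_{h_{m,b}}\lesssim\varepsilon e^{-2(m-m_b)_+}.$$
For $b=B(m)$ this holds because $m<m_b+1$. For smaller $b$ it follows from Lemma B.2 and $d_{m,b+1}\ge m-m_b$. Using (A.7), we obtain
$$\|\nu_{m,b}\|_{\rm TV}\lesssim\frac\varepsilon{h_{m,b}},\qquad\sum_m\|\nu_{m,b}\|_{\rm TV}\lesssim\sqrt c\,p_b.\tag{A.8}$$
The support of $\nu_{m,b}$ has radius at most $d_{m,b}h_{m,b}$. By (A.5) and $\beta_1\le\beta_{l_b}$,
$$\varepsilon\le d_{m,b}h_{m,b}\lesssim\sqrt c\,e^{-\beta_{l_b}x},\qquad x\in I_m.\tag{A.9}$$

Each $\nu_{m,b}$ has total mass zero. Hence $\delta_0+\sum_b\nu_{m,b}^+$ and $\delta_\varepsilon+\sum_b\nu_{m,b}^-$ have the same mass, which lies in $[1,2]$. Normalize them to probability measures $\mu_m^0$ and $\mu_m^1$. Their difference is proportional to the final $\sigma$, so their moments agree up to order $m$.

**Part IV. Lower bound: the priors.** Under prior $\vartheta$, draw $s_{i,m}\sim\mu_m^\vartheta$ independently over $i$ and $m$. Give unit $i$ the hazard
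$$\lambda_i(x)=\begin{cases}1+\varepsilon\,\mathbb 1\{i>N/2\},&0\le x<z-\bar m,\\ 1+s_{i,m},&x\in I_m,\\ 1+\vartheta\varepsilon,&x\ge z.\end{cases}$$
Call a unit *perturbed* if one of its shifts was drawn from a mixture component $\nu^\pm_{m,b}$. Its *rank* is the smallest such $b$.

On $[0,z-\bar m)$, (A.5) gives $\varepsilon\le ce^{-\beta_qx}$. By (A.1) and (A.9), an unperturbed unit thus lies in $\mathcal F(\gamma,\beta_q)$, and a unit of rank $b$ lies in $\mathcal F(\gamma,\beta_{l_b})$. An unperturbed unit with $\mathbb 1\{i>N/2\}=\vartheta$ is exactly Pareto.

The classes are nested. A valid labelling therefore exists if, for each $j<J$, at most $\Pi_jN$ units lie outside $\mathcal F(\gamma,\beta_{j+1})$. By (A.8) and Markov's inequality, with probability at least $1-C\sqrt c$ there are, for every $b$, at most $\tau p_bN$ units of rank at most $b$. On this event the requirement holds:

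- If $j<q$, a unit outside $\mathcal F(\gamma,\beta_{j+1})$ has a rank $b$ with $l_b\le j$. There are at most $\tau\Pi_jN$ such units.
- If $j\ge q\ge2$, at most $\lceil N/2\rceil+\tau N/2\le\Pi_qN$ units fail to be exactly Pareto.
- If $q=1$, no unit is perturbed, and at most $\lceil N/2\rceil\le n_1$ units fail to be exactly Pareto.

So both priors give $\mathcal P$ probability at least $1-C\sqrt c$.

**Part V. Lower bound: the divergence.** The units are independent under both priors. For one unit, reveal the log-observations censored at the successive endpoints of the intervals, and apply the chain rule for KL. The interval $[0,z-\bar m)$ contributes nothing. The half-line $[z,\infty)$ contributes at most $e^2Te^{-z}\varepsilon^2\lesssim c^2/N$.

The shift $s_{i,m}$ is independent of the data revealed below $I_m$. Given the shifts, the number of observations reaching $I_m$ is binomial with mean at most $e^2k_m$. We can therefore use Lemma B.3 with $k=e^2k_m$, $d=m$, $t=mh_{m,1}$ and $\varrho=e^2t$. By (A.8), for $j>m$,
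$$\left|\int s^j\,d(\mu_m^1-\mu_m^0)\right|\le\Big(\varepsilon+\sum_b\|\nu_{m,b}\|_{\rm TV}\,d_{m,b}h_{m,b}\Big)t^{j-1}\lesssim m\varepsilon\,t^{j-1}.$$
Also $t\lesssim\sqrt c$ by (A.9), and $k_mt^2\le cm$. For small $c$, the contribution of $I_m$ is thus at most a constant times
$$k_m\,m^2\varepsilon^2\,e^{m}e^{-4m}=\frac{c^2m^2e^{-2m}}N.$$
Summing over $m$ and $i$ gives $\mathrm{KL}(P^1\|P^0)\lesssim c^2$. By (A.2) and Part IV,
$$\sup_{\mathcal P}P(|\hat\gamma-\gamma|\ge cr/4)\ge\tfrac12-C\sqrt c\ge\tfrac14.\qquad\square$$

*Proof of Theorem 2.* Put $\tilde N=\sqrt N/\log T$, so that $\log N\le\tilde N\le N$. Let $r_1=(T\tilde N)^{-a_1}$ and $r_2=(T\log N)^{-a_q}$. For a large constant $C_*$, let $w_*$ be the smallest element of $\mathcal W$ that is at least $C_*\min(r_1,r_2)$. It suffices to show that, with probability tending to one, $|\hat\gamma_w-\gamma|\le w$ for all $w\ge w_*$. Indeed, this implies $|\hat\gamma^{\rm ad}-\gamma|\le2w_*$.

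Fix $w\ge w_*$. Write $H_i'=\mu_i+e_i'$ and $H_i''=\mu_i+e_i''$ with centred errors, and let $S^2=N^{-1}\sum_i(\mu_i-\bar\mu)^2$. If $w\ge C_*(T\tilde N)^{-a_l}$, then Assumption 4 gives
$$(k_w'/T)^{\beta_l}\lesssim(w^2T\tilde N)^{-\beta_l}+T^{-\beta_l}\lesssim w/C_*.$$
This always applies with $l=q$, and it applies with $l=1$ if $w\ge C_*r_1$. By Lemma B.1, for large $C_*$, at least half of the units satisfy $|\mu_i-\gamma|\le w/8$. All of them do if $w\ge C_*r_1$.

Next,
$$\hat C_w-S^2=\frac1N\sum_i(\mu_i-\bar\mu)(e_i'+e_i'')+\frac1N\sum_ie_i'e_i''-\bar e'\bar e''.$$
The errors are independent with variances $O(1/k'_w)$. Hence
$$E(\hat C_w-S^2)^2\lesssim\frac{S^2}{Nk_w'}+\frac1{N(k_w')^2}\lesssim\frac{(S^2+w^2)^2}{(\log T)^2},\qquad E(\bar e')^2\lesssim\frac{w^2}{(\log T)^2}.$$
There are $O(\log T)$ values of $w$. By Chebyshev's inequality, with probability $1-O(1/\log T)$, all $w\ge w_*$ satisfy
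$$|\hat C_w-S^2|\le(S^2+w^2)/32,\qquad|\bar e'|\le w/4.$$
On this event there are two cases.

***i.*** If $\hat C_w\le w^2/16$, then $S^2\le w^2/8$. At least half of the $\mu_i$ are within $w/8$ of $\gamma$, so $|\bar\mu-\gamma|\le w/8+\sqrt2S\le5w/8$. Thus $|\hat\gamma_w-\gamma|\le w$.

***ii.*** If $\hat C_w>w^2/16$, then $S>w/8$. This forces $w<C_*r_1$, and hence $w\ge C_*r_2$. For every $w\in\mathcal W$ with $w\ge C_*r_2$, we have $(\log T)^2\le k_w\lesssim T^{2a_q}$ and $(2/w)\mathcal B_q(k_w)\lesssim1/C_*$. Lemma 1 gives $|\hat\gamma(k_w,2/w)-\gamma|\le w$ for all these $w$, outside an event of probability $O(\log T/T)$. □

*Proof of Theorem 3.* Put $\varepsilon=cr_\circ$, $p=\eta/2$, $x=\beta^{-1}\log(1/r_\circ)$ and $z=\beta_1^{-1}\log(1/r_\circ)$.

Under $P^1$, every unit has hazard 1 on $[0,x)$ and $1+\varepsilon$ on $[x,\infty)$. By (A.1), this panel is in $\mathcal H$. Under $P^0$, each unit independently has, with probability $p$, hazard $1+\varepsilon/p$ on $[x,z)$ and 1 elsewhere. Otherwise its hazard is identically 1. The first kind of unit lies in $\mathcal F(1,\beta_1)$ and the second is exactly Pareto. This panel is therefore in $\mathcal P$ with probability tending to one.

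The half-line $[z,\infty)$ contributes at most $NTr_\circ^{1/\beta_1}\varepsilon^2\le c^2$ to the divergence. For $[x,z)$, let $k=Te^{-x}=Tr_\circ^{1/\beta}$. We have $k\ge1$, since $r_\circ\ge(NT)^{-a(\beta)}\ge T^{-\beta}$. We also have $k\varepsilon^2\le c^2/\sqrt N$. Apply Lemma B.3 with
$$\mu^1=\delta_\varepsilon,\quad\mu^0=(1-p)\delta_0+p\,\delta_{\varepsilon/p},\quad d=1,\quad t=\varepsilon/p,\quad\zeta=\varepsilon,\quad\varrho=1/(4\sqrt k).$$
Each unit contributes at most $C(k\varepsilon^2)^2\le Cc^4/N$. The claim follows from (A.2) for small $c$, after renaming $c/4$ as $c$. □

## B Proofs of auxiliary lemmas

Let $F\in\mathcal F(\gamma,\beta)$. Generate the observations as $U(e^{E})$ with $E$ standard exponential, and put $V(u)=\log U(e^u)$ for $u\ge\log s_0$. *Modify* the law by extending $V$ linearly with slope $\gamma$ to $[0,\log s_0]$. Then $|V'(u)-\gamma|\le Ke^{-\beta u}$ for almost all $u\ge0$.

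**Lemma B.1.** *Outside an event of probability at most $e^{-T/(8s_0)}$, the modification changes no Hill estimate $H(k)$ with $k\le T/(2s_0)$. After the modification, $\operatorname{Var}H(k)\lesssim1/k$ and $E|H(k)-\gamma\bar E|\lesssim(k/T)^\beta$, where $\bar E$ is an average of $k$ independent standard exponentials.*

The exceptional events are negligible simultaneously for all units and half-samples, because $N$ is at most polynomial in $T$.

*Proof.* Let $Y$ be the $(k+1)$th largest of the $T$ exponentials. The first claim is the Chernoff bound for $P(Y<\log s_0)$ at the largest such $k$. By the lack of memory of the exponential law,
$$H(k)=\frac1k\sum_{t=1}^k\big(\gamma E_t+d_Y(E_t)\big),\qquad d_u(y)=V(u+y)-V(u)-\gamma y,\tag{B.1}$$
where the $E_t$ are i.i.d. standard exponential and independent of $Y$. Here $|d_u|\le\Delta_u:=Ke^{-\beta u}/\beta$.

Since $e^{-Y}\sim\mathrm{Beta}(k+1,T-k)$, we have $E\Delta_Y\lesssim(k/T)^\beta$. Also $\operatorname{Var}(H(k)\mid Y)\lesssim1/k$. The function $\bar d(u)=Ed_u(E_1)$ is $2K$-Lipschitz, and $\operatorname{Var}Y=\sum_{j=k+1}^Tj^{-2}\le1/k$. Hence $\operatorname{Var}E(H(k)\mid Y)\lesssim1/k$. □

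*Proof of Lemma 1.* Let $0\le v\le\omega$ and $t=v/k$. Our conditions give $t\to0$ uniformly, and
$$|1-\mathrm it\gamma|^k\le e^{\gamma_+^2v^2/(2k)}\le N^{1/8}.$$
In the notation of (B.1),
$$Ee^{\mathrm it(\gamma E_1+d_u(E_1))}=(1-\mathrm it\gamma)^{-1}+\mathrm it\,\bar d(u)+O(t^2\Delta_u).$$
Multiplying by $1-\mathrm it\gamma$ and taking the $k$th power gives
$$(1-\mathrm it\gamma)^k\,E\big(e^{\mathrm ivH_i(k)}\mid Y=u\big)=\exp\big(\mathrm iv\,\bar d(u)+O(\Delta_uv^2/k)\big).$$

By the Chernoff bound, $e^{-Y}\le4k/T$ with probability at least $1-e^{-k}$. On this event, a unit of type $l$ has $\Delta_Y\lesssim(k/T)^{\beta_l}$. The term $\Delta_Yv^2/k$ is then both $o(1)$ and at most $v\Delta_Y$. The complementary event contributes at most $(1+N^{1/8})e^{-k}\le1/N$. Hence $f_i(v)=(1-\mathrm it\gamma)^kEe^{\mathrm ivH_i(k)}$ satisfies
$$|f_i(v)|\le1+o(1),\qquad|f_i(v)-1|\lesssim v(k/T)^{\beta_l}+1/N.$$
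Let $W(v)=(1-\mathrm iv\gamma/k)^k\hat\psi_k(v)$. Using the first bound for types below $j$ and the second for the rest, we get
$$|EW(v)-(1-\Pi_{j-1})|\le(1+o(1))\Pi_{j-1}+C\omega\mathcal B_j(k)+C/N.\tag{B.2}$$
As $\Pi_{j-1}\le\frac12-\tau$, this gives $\operatorname{Re}EW(v)\ge3\tau/2$ for small $c_1$.

Now apply Hoeffding's inequality on a grid of mesh $1/(NT)$ in $[0,\omega]\subset[0,T]$. The Lipschitz constant of $\hat\psi_k$ is at most $N^{-1}\sum_i|H_i(k)|$. This has bounded mean, so it is at most $T$ with probability $1-O(1/T)$. With probability $1-O(1/T)$, therefore,
$$\sup_{v\le\omega}|W(v)-EW(v)|\lesssim N^{1/8}\sqrt{(\log T)/N}\to0.$$

On this event $\operatorname{Re}W\ge\tau$ on $[0,\omega]$. So $\hat\psi_k$ has no zero there, and the continuous argument of $W$ stays in $(-\pi/2,\pi/2)$. Its value at $\omega$ is $\theta=\hat\Phi_k(\omega)-k\arctan(\omega\gamma/k)$. By the mean value theorem,
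$$\hat\gamma(k,\omega)-\gamma=(1+o(1))\,\theta/\omega.$$
The first claim follows from $|\theta|<\pi/2$. The second follows from $|\theta|\le|\operatorname{Im}W(\omega)|/\tau$, (B.2), and $E|W(\omega)-EW(\omega)|^2\le e^{\gamma_+^2\omega^2/k}/N$. □

For a finitely supported signed measure $\sigma$ with moments $\sigma_j=\int s^j\,d\sigma$, and for $h>0$, define
$$\|\sigma\|_h=\sum_{j\ge0}\frac{|\sigma_j|}{j!}\left(\frac2h\right)^j.$$

**Lemma B.2.** *For every integer $d\ge1$, there is a finitely supported signed measure $\nu$ on $[-dh,dh]$ with the same moments as $\sigma$ of orders $0,\dots,d$, such that $\|\nu\|_{\rm TV}\le\|\sigma\|_h$ and*
$$h'\|\sigma-\nu\|_{h'}\le e^{-2d}\,h\|\sigma\|_h\qquad\text{for all }h'\ge64h.$$

*Proof.* Let $Df(s)=(f(s+h)-f(s-h))/2$. On polynomials of degree at most $d$, we have $D=\sinh(h\partial)$ and $D^{d+1}=0$, where $\partial$ is differentiation. Thus $\partial=h^{-1}\operatorname{arsinh}D$ there. Define coefficients $c_n$ by
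$$\sum_{j\ge0}\frac{\sigma_j}{j!}\left(\frac{\operatorname{arsinh}y}h\right)^j=\sum_{n\ge0}c_ny^n.$$
The absolute values of the Taylor coefficients of $\operatorname{arsinh}$ sum to $\arcsin1<2$. Hence $\sum_n|c_n|\le\|\sigma\|_h$.

Define $\nu$ by $\int f\,d\nu=\sum_{n\le d}c_n(D^nf)(0)$. It has the stated support and total variation, and Taylor's formula shows that it has the stated moments. For $j>d$, we have $|\nu_j|\le\|\sigma\|_h(dh)^j$. Therefore
$$\|\sigma-\nu\|_{h'}\le(h/h')^{d+1}(1+e^{2d})\|\sigma\|_h .$$
The claim follows since $(1+e^{2d})64^{-d}\le((1+e^2)/64)^d\le e^{-2d}$. □

**Lemma B.3.** *Let $n$ be a random count with $Ey^n\le e^{k(y-1)}$ for all $y\ge1$. Given $n$, draw $s\sim\mu$ and observe $n$ independent exponentials of rate $1+s$, censored at a fixed point. Call the conditional law of these observations given $n$ $Q_\mu$. Let $\mu^0,\mu^1$ be probability measures on $[-t,t]$ with $\mu^0(\{0\})\ge1/2$. Suppose that their moments agree up to order $d\ge1$, and that $|\int s^j\,d(\mu^1-\mu^0)|\le\zeta t^{j-1}$ for $j>d$. If $2t\le\varrho\le1/4$, then*
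$$E\,\mathrm{KL}(Q_{\mu^1}\|Q_{\mu^0})\le C\,k\,\zeta^2\,e^{Ck\varrho^2}(t/\varrho)^{2d}$$
*for an absolute constant $C$.*

*Proof.* Let $X$ be one censored observation, and let $\chi$ indicate that it is uncensored. Its likelihood ratio relative to rate 1 is $\ell(s)=(1+s)^\chi e^{-sX}$. Take expectations under rate 1, and let $s$ be complex with $|s|\le1/4$. Direct integration gives $E\ell(s)=1$. The bound $|\ell'(s)|\le(1+2X)e^{X/4}$ gives $E|\ell(s)-1|^2\le C|s|^2$.

The product $\mathcal L(s)$ of the $n$ likelihood ratios thus satisfies
$$\|\mathcal L(s)-1\|_2^2\le E(1+C|s|^2)^n-1\le Ck|s|^2e^{Ck|s|^2},$$
where the norm also averages over $n$. By Cauchy's formula on $|s|=\varrho$, the Taylor coefficients of $\mathcal L$ satisfy $\|\mathcal L_j\|_2\le\sqrt{Ck}\,\varrho^{1-j}e^{Ck\varrho^2/2}$ for $j\ge1$.

Since $Q_{\mu^0}\ge\frac12Q_{\delta_0}$ and KL is bounded by the chi-squared divergence,
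$$E\,\mathrm{KL}(Q_{\mu^1}\|Q_{\mu^0})\le2\Big\|\int\mathcal L\,d(\mu^1-\mu^0)\Big\|_2^2\le2\Big(\sum_{j>d}\zeta t^{j-1}\|\mathcal L_j\|_2\Big)^2.$$
Summing the geometric series completes the proof. □
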